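# Rank Estimation at the Boundary of the Gap Conditions: A Limit Distribution Theorem for GIC and the Role of the Search Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap conditions describe the consistency of information criteria for the rank of a covariance matrix through the signs of two limiting margins. This article asks how large the noise margin must be at a given sample size, and what is selected when it is too small. For AIC, the critical margin has the Tracy–Widom order $n^{-2/3}$. For the generalized information criterion (GIC), we show that it has order $n^{-1/3}$. At that scale the selected rank converges to the minimizer of a functional of the Airy point process, and we find the tail of the limiting overestimation probability.

The upper bound $q$ of the search range creates a second, explicit threshold of order $(q/n)^{2/3}$. When this threshold is positive and the margin falls below it, GIC selects almost $q$ components. The two scales meet at $q\asymp\sqrt n$.

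## 1. Introduction

### 1.1. Background

In factor analysis and principal component analysis, the covariance matrix has a few signal eigenvalues above many noise eigenvalues. The number $r_0$ of identifiable signal eigenvalues is called the *rank*. An information criterion estimates it by minimizing a penalized likelihood over $r\le q$.

When the dimension $p$ is proportional to the sample size $n$, consistency depends on two *gap conditions*. Bai, Choi and Fujikoshi [1] obtained them for AIC and BIC. Hung, Huang and Ing [10] obtained them for GIC, whose penalty is computed from the sample eigenvalues. Morimoto, Hung and Huang [14] unified these results and extended them to the Bai–Ng criteria. The first condition requires a strong enough signal. The second requires the penalty for one noise component to exceed its gain in likelihood. We call this excess the *margin*.

The simulations in [14] contain a puzzle. AIC is correct in over 80% of the runs with a margin of 0.02. GIC is almost always correct in one setting with a tabulated margin of 0.37. In another, with the same $(n,p,q)$ and a margin of 0.38, it fails in most runs, and its average estimate is about 20 for a true rank of 5.

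### 1.2. Purpose and contributions

We ask: *by how much must the second gap condition hold, and what is selected when it holds by less?*

Earlier work near this boundary concerns deterministic penalties. Nadler [16] analyzed overestimation by AIC through the Tracy–Widom law. The weight of the penalty is tuned towards its critical value in [7, 8], and in [15] for the spiked Wigner model. For the GIC of [10], we know of no result beyond the first-order limit of the penalty. Our contributions are the following.

- **A limit distribution theorem.** We obtain the law of the rank selected by GIC when the margin is of order $n^{-1/3}$.
- **A second-order gap condition.** For every $q=o(n)$ we give necessary conditions and sufficient conditions for consistency. They differ only in a case of equality.
- **Properties of the limit.** The limiting accuracy is a continuous distribution function $G(s)$ of the scaled margin. It vanishes exactly for $s\le0$, and $\ln\{1-G(s)\}\sim-\frac23s^3$.

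### 1.3. Organization

Section 2 collects the tools from random matrix theory (RMT), and Section 3 recalls the estimators. Section 4 states the results. Section 5 compares them with the simulations of [14], and Section 6 concludes. The proofs are in Appendix A.

### 1.4. Terms and notations

The data $x_1,\dots,x_n\in\mathbb R^p$ have covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Lowering the first $r_0$ of them to $\lambda_{r_0+1}$ gives a matrix $\Sigma_0$, with empirical spectral distribution $H_n$. The eigenvalues of $S=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. The estimators are scale invariant, so the divisor $n-1$ gives the same results.

We write $\|\cdot\|_h$ for the $L^h$ norm of a random variable, $C$ for a constant, and $\sqrt{\cdot}$ for the principal branch. *With high probability* means with probability $1-O(n^{-D})$ for every $D$. The relation $\xi\prec\zeta$ means that $|\xi|\le n^\epsilon\zeta$ with high probability for every $\epsilon>0$. *Consistency* means $\Pr(\hat r=r_0)\to1$.

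## 2. RMT fundamentals and the edge of the spectrum

### 2.1. Review of RMT

Let $\psi(\lambda)=\lambda\{1+c\int\frac{t}{\lambda-t}dH(t)\}$. We assume throughout:

- **(C1)** $x_i=\mu+\Sigma^{1/2}z_i$, where the entries of the $z_i$ are i.i.d. from a fixed law with mean 0, variance 1 and all moments finite.
- **(C2)** $c_n=p/n\to c\in(0,\infty)$.
- **(C3)** $r_0\ge0$ is fixed, $H_n\to H$ weakly, and $\liminf\lambda_p>0$. There is $\theta>\limsup\lambda_{r_0+1}$ with $\psi'(\theta)=0$, and $\lambda_j\to\lambda_j^*\in(\theta,\infty)$ for $j\le r_0$.

Put $\psi_j=\psi(\lambda_j^*)$, $\mu_H=\int t\,dH$, and
$$M_k=c\int\Big(\frac t{\theta-t}\Big)^kdH(t),\qquad b=\theta(1+M_1),\qquad \gamma=\theta(1+M_3)^{1/3},\qquad u=\frac b{\mu_H}.$$
Then $M_2=1$, and $b$ is the upper edge of the generalized Marchenko–Pastur law $\mathcal F_{c,H}$. We write $\theta_n,\mu_n,M_{k,n},b_n,\gamma_n,u_n$ for the same quantities computed from $(c_n,H_n)$. They converge to the values above.

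For $z=E+i\eta$ with $\eta>0$, let $m=m(z)$ be the solution with $\operatorname{Im}m>0$ of
$$z=f(m):=-\frac1m+c_n\int\frac{t}{1+tm}\,dH_n(t).$$
The function $\tilde m=m+(1-c_n)/z$ is $c_n$ times the Stieltjes transform of $\mathcal F_{c_n,H_n}$. Inverting $f(-\theta_n^{-1}+x)=b_n+\gamma_n^3x^2+\theta_n^4(1-M_{4,n})x^3+O(x^4)$ gives
$$m(z)=-\frac1{\theta_n}+\frac{\sqrt{z-b_n}}{\gamma_n^{3/2}}+\frac{M_{4,n}-1}{2\theta_n^2(1+M_{3,n})^2}(z-b_n)+O(|z-b_n|^{3/2}).\tag{1}$$

Let $X=n^{-1/2}\Sigma_0^{1/2}[z_1,\dots,z_n]$ and $Q=XX^\top$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Put $R=(Q-z)^{-1}$ and $\hat m=n^{-1}\operatorname{tr}(X^\top X-z)^{-1}$. For a small $\epsilon_0>0$ and any fixed $C_0$, let
$$\mathcal D=\{z:\ b_n-\epsilon_0\le E\le C_0,\ n^{-5/6}\le\eta\le1\}.$$

**(R1) Local laws** [11, Section 3]. On $\mathcal D$, both $|m|$ and $|1+m\lambda_{r_0+1}|$ are bounded above and away from zero. Simultaneously for $z\in\mathcal D$, we have $\hat m-m\prec(n\eta)^{-1}$. For deterministic unit vectors $v,v'\in\mathbb R^p$ and $e\in\mathbb R^n$, each of
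$$v^\top\{R+z^{-1}(I+m\Sigma_0)^{-1}\}v',\qquad v^\top RXe,\qquad e^\top(X^\top X-z)^{-1}e-m$$
is $\prec(n\eta)^{-1/2}$.

### 2.2. The Airy point process

Let $\xi_1>\dots>\xi_N$ have the density proportional to $\prod_{j<\ell}(\xi_j-\xi_\ell)\,e^{-N\sum_j\xi_j^2/4}$ of the Gaussian orthogonal ensemble (GOE). The points $N^{2/3}(\xi_j-2)$ converge in finite-dimensional distributions to the Airy point process $a_1>a_2>\cdots$ with $\beta=1$. Its top point satisfies $\ln\Pr(a_1>x)\sim-\frac23x^{3/2}$ as $x\to\infty$ [17].

**(R2) Edge universality** [11, Corollary 3.19; 13]. The points $n^{2/3}(\nu_j-b_n)/\gamma_n$ converge to $(a_j)$ in finite-dimensional distributions.

**(R3) Local law for the GOE** [5, Theorem 1.1 and Remark 1.3]. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For all $h\ge1$, all small $\eta>0$ and $|E|\le2+\eta$,
$$\Big\|\frac1N\sum_j\frac1{\xi_j-z}-m_{\rm sc}(z)\Big\|_h\le\frac{C\sqrt h}{N\eta}.$$

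Our limit is built from $W_0=0$ and
$$W_k=\lim_{y\to\infty}\Big\{\sum_{j\le k}\sum_{\ell>k}\Big(\frac1{a_j-a_\ell}+\frac{a_\ell}{a_\ell^2+y^2}\Big)-k\sqrt{y/2}\Big\},\qquad k\ge1.\tag{2}$$
The limit exists in probability by Lemma 3. The variable $W_k$ is the total repulsion exerted on the top $k$ points by the others, with a divergent constant removed. Renormalized forces of this kind appear as drifts in the work of Osada and Tanemura [18]. Define
$$G(s)=\Pr(W_k+sk\ge0\ \text{ for all }k\ge1),\qquad K_s=\operatorname*{argmin}_{k\ge0}\,(W_k+sk)\quad(s>0).$$

## 3. Review of AIC and GIC

Let $\hat\sigma_r^2=(p-r)^{-1}\sum_{j>r}\hat\lambda_j$ and $\ln|\hat\Sigma_r|=\sum_{j\le r}\ln\hat\lambda_j+(p-r)\ln\hat\sigma_r^2$. For weights $\alpha_n\to\alpha\in(0,\infty)$, the estimator $\hat r_{\rm GIC}$ minimizes
$${\rm GIC}(r)=\ln|\hat\Sigma_r|+\frac{\alpha_n}n\Big\{\binom r2+\sum_{j\le r}\sum_{\ell>r}\frac{\hat\lambda_\ell(\hat\lambda_j-\hat\sigma_r^2)}{\hat\sigma_r^2(\hat\lambda_j-\hat\lambda_\ell)}+r+\frac{\sum_{j>r}\hat\lambda_j^2}{(p-r)\hat\sigma_r^4}\Big\}$$
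over $0\le r\le q$. The value is $+\infty$ if $\hat\lambda_r=\hat\lambda_{r+1}$. We always take $r_0<q=o(n)$. The estimator $\hat r_{\rm AIC}$ replaces the braces by the parameter count $pr-r(r+1)/2+r+1+p$. The usual criteria have $\alpha_n=2$.

Put $g(x)=x-1-\ln x$ and $\kappa(x)=c(x-1)\int\frac{t}{x\mu_H-t}\,d\mathcal F_{c,H}(t)$. With weight $\alpha$, the gap conditions of [10, 14] read
$$g(\psi_{r_0}/\mu_H)>\alpha\kappa(\psi_{r_0}/\mu_H),\qquad \alpha\kappa(u)>g(u).\tag{3}$$
The first is void if $r_0=0$. By (1), $\kappa(u)=(u-1)M_1$, so the finite-sample margins are
$$\Delta_n=\alpha_n(u_n-1)M_{1,n}-g(u_n),\qquad \Delta_n^{\rm AIC}=\alpha_nc_n-g(u_n).$$

Every pair $(c,H)$ allowed by (C3) has a weight at which $\Delta_n\to0$. This boundary also occurs for $\alpha=2$. Indeed, suppose $H$ is nondegenerate with an atom at its upper endpoint. The limiting margin is then negative as $c\to0$, and positive once $c$ is so large that $M_1\ge1/2$.

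## 4. Main results: the second gap condition at second order

Define
$$A=\frac{\alpha b(u-1)}\gamma,\qquad 
B=\frac35\Big(\frac{3\pi}2\Big)^{2/3}\gamma\left[\frac{\alpha M_1}{\mu_H}-\frac{u-1}b+\frac{\alpha(u-1)}\theta\Big\{1-\frac{(1+M_1)(M_4-1)}{2(1+M_3)^2}\Big\}\right].\tag{4}$$

**Theorem 1 (Limit distribution of GIC).** *Assume (C1)–(C3), $q\to\infty$, $q/\sqrt n\to\tau\in[0,\infty)$ and $n^{1/3}\Delta_n\to As$ with $s\in\mathbb R$. Let $s_*=\max(B,0)\,\tau^{2/3}/A$.*

1. *If $s>s_*$, then $\hat r_{\rm GIC}-r_0\to K_s$ in distribution. In particular, $\Pr(\hat r_{\rm GIC}=r_0)\to G(s)$.*
2. *If $s<s_*$, then $\hat r_{\rm GIC}/q\to\rho$ in probability. Here $\rho=1$ if $B\tau\ge0$, and $\rho=\min[1,\{3As/(5B)\}^{3/2}/\tau]$ otherwise.*
3. *If $s=0$, then $\Pr(\hat r_{\rm GIC}=r_0)\to0$.*

**Theorem 2 (Second-order gap condition).** *Assume (C1)–(C3) and the first condition in (3). Let $B_*=\liminf(n/q)^{2/3}\Delta_n$.*

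1. *If $n^{1/3}\Delta_n\to\infty$ and $B_*>B$, then GIC is consistent.*
2. *If GIC is consistent, then $n^{1/3}\Delta_n\to\infty$ and $B_*\ge B$.*
3. *If $B>0$, $q/\sqrt n\to\infty$ and $(n/q)^{2/3}\Delta_n$ has a finite limit below $B$, then $\hat r_{\rm GIC}/q\to1$ in probability.*

**Theorem 3 (The limit law).** *For $s>0$, the minimizer $K_s$ exists and is unique almost surely. The function $G$ is continuous, with $G(s)=0$ for $s\le0$ and $0<G(s)<1$ for $s>0$. Moreover,*
$$\lim_{s\to\infty}s^{-3}\ln\{1-G(s)\}=-\tfrac23.$$

For comparison we record the result for AIC, which is the one suggested by [16].

**Proposition 1.** *Assume (C1)–(C3), $q\to\infty$ and $n^{2/3}\Delta_n^{\rm AIC}\to s\gamma(u-1)/b$. Then $\hat r_{\rm AIC}-r_0\to\#\{j:a_j>s\}$ in distribution.*

These results rest on the following expansion, which Lemma 5 makes precise:
$${\rm GIC}(r_0+k)-{\rm GIC}(r_0)\approx k\Delta_n+An^{-1/3}W_k-Bn^{-2/3}k^{5/3}.$$

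- The randomness of AIC comes from the likelihood. That of GIC comes from the penalty, whose fluctuations are larger by a factor $n^{1/3}$.
- When $B>0$, the deterministic part is concave in $k$. The true rank can then be a local minimum while the global minimum lies near $q$. No such effect occurs for AIC with $q=o(n)$.
- If $B\tau\le0$, the limiting accuracy is the continuous function $G$. If $B\tau>0$, it jumps at $s_*$ from $0$ to $G(s_*)>0$.
- Theorem 1 needs no assumption on the signal beyond (C3). At this boundary, the first gap condition holds for every identifiable spike.

## 5. Comparison with the published numerical study

Settings 1–4 of Study I in [14] have $(n,p,r_0,q)=(1000,250,5,31)$. The rule $q=\lfloor2\sqrt{n\wedge p}\rfloor$ used there is exactly of the critical order. The table evaluates our constants, with $\alpha=2$, for the two noise spectra behind the puzzle of Section 1.1. The accuracies are those reported in [14]; we ran no new simulations.

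| $H$ | Margin | $A$ | $B$ | $B\{(q-r_0)/n\}^{2/3}$ | Accuracy of GIC |
|---|---|---|---|---|---|
| Beta$(3,3)$ | 0.47 | 2.4 | 1.4 | 0.13 | 0.996–1.000 |
| Truncated exponential | 0.41 | 3.7 | 7.6 | 0.67 | 0.326–0.404 |

The margins here come from $\kappa(u)=(u-1)M_1$ and are somewhat larger than those tabulated in [14]. They are similar for the two spectra, but the thresholds differ by a factor of five and lie on opposite sides of the margins. In the second row, an accuracy near 0.37 and a mean estimate near 20 imply that the failed runs average about 29. This is close to $q=31$, as Theorem 1 predicts.

The comparison is only qualitative. Both spectra reach zero, which (C3) excludes, and the neglected terms have relative order $(q/n)^{1/3}\approx0.3$. For instance, for the second spectrum at $c=1/2$, margin and threshold are about equal, yet GIC is accurate.

## 6. Concluding discussions

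The gap conditions of AIC and GIC share one first-order formula, but they differ at second order. The critical margins have different sizes, the limit laws differ, and only GIC depends on the search range. In practice, a GIC estimate close to $q$ may reflect the search range rather than the signal.

The case $s=s_*>0$ of Theorem 1 and the case $B_*=B$ of Theorem 2 remain open. Our assumptions are also stronger than those of the first-order theory, since we require all moments, bounded spikes and a regular edge.

## Appendix A. Proofs of the main results

### A.1. Lemmas

Write $t_j=\hat\lambda_{r_0+j}$ and $\hat a_j=n^{2/3}(t_j-b_n)/\gamma_n$. The variables $z$ and $w$ are always related by $z=b_n+\gamma_nn^{-2/3}w$. Let $d_n$ be the real coefficient of $z-b_n$ in the expansion of $\tilde m$ given by (1). Put
$$Y_n(w)=\sum_\ell\frac1{\hat a_\ell-w}-\gamma_nn^{1/3}\tilde m(b_n),\qquad Y_n^\circ(w)=Y_n(w)-\gamma_n^2d_nn^{-1/3}w.$$
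With $P=\Sigma^{1/2}\Sigma_0^{-1/2}$ and $e=n^{-1/2}(1,\dots,1)^\top$, we have $S=P(Q-Xee^\top X^\top)P$. Hence $S-Q$ has rank at most $2r_0+1$, and $\sum_\ell(t_\ell-z)^{-1}=\operatorname{tr}R+O(1/\eta)$. By (1), for $z\in\mathcal D$,
$$Y_n^\circ(w)-\sqrt w=\gamma_nn^{1/3}(\hat m-m)+O\big(n^{-2/3}|w|^{3/2}+1/\operatorname{Im}w\big).\tag{5}$$

The first lemma is of a known type [3, 4]. We include a proof that covers our centered matrix.

**Lemma 1.** *For $j\le r_0$, $\hat\lambda_j\to\psi_j$ in probability. Also, $(\hat a_j)\to(a_j)$ in finite-dimensional distributions.*

*Proof.* We have $S-z=P\{Q-z+z(I-P^{-2})-Xee^\top X^\top\}P$. The matrix determinant lemma and (R1) give, on $\mathcal D$,
$$\frac{\det(S-z)}{\det(Q-z)}=\Theta(z)+o_P(1),\qquad \Theta(z)=-zm\prod_{j\le r_0}\frac{1+m\lambda_j}{1+m\lambda_{r_0+1}}.$$
Remove small fixed discs around the $\psi_j$ from $\mathcal D$. The remaining set is connected, and $|\Theta|$ is bounded below on it. So the continuous arguments of the two sides, normalized to be near zero at $C_0+in^{-5/6}$ for a large $C_0$, differ by $o_P(1)$.

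Take $\eta=n^{-5/6}$ and $E\ge b_n-n^{-1/2}$, outside the discs. Then $\pi^{-1}\arg\Theta=J(E)+o(1)$, where $J(E)=\#\{j\le r_0:\psi_j>E\}$. Let $N_S(t)$ and $N_Q(t)$ count the eigenvalues above $t$. The argument of the left side is
$$\int\{N_S(t)-N_Q(t)\}\frac{\eta\,dt}{(E-t)^2+\eta^2}.$$
The difference $N_S-N_Q$ is bounded, and the kernel has mass $o(1)$ outside $|t-E|\le\delta:=n^{-3/4}$. The counting functions are monotone and integer valued. Hence, with probability tending to one, for all such $E$,
$$N_S(E+\delta)-N_Q(E-\delta)\le J(E)\le N_S(E-\delta)-N_Q(E+\delta).$$
Fixed values $E>b$ give the first claim. Values near $b_n$, where $J=r_0$, give $|t_k-\nu_k|\le2\delta$ for each fixed $k$. Now apply (R2). ∎

The factor $n^\epsilon$ in (R1) is too large for our purpose, so we remove it near the edge. The method is fluctuation averaging, as used for Wigner matrices in [6].

**Lemma 2.** *There are $L$ and $C$ such that, for large $n$, $\|Y_n(w)-\sqrt w\|_2\le C/\operatorname{Im}w$ whenever $\operatorname{Im}w\ge L$, $\operatorname{Re}w\le\operatorname{Im}w$ and $|w|\le n^{1/20}$.*

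*Proof.* By (5), it suffices to show $\|\hat m-m\|_2\le C/(n\eta)$. The constants below do not depend on $L\ge1$. Every variable has moments bounded by a power of $n$, so events of probability $O(n^{-D})$ may be ignored.

**Step 1: an identity.** Let $v_i$ be the columns of $X$. Let $R_i$ and $R_{12}$ be the resolvents with $v_i$, or with both $v_1$ and $v_2$, removed. Put $\beta_i=(1+v_i^\top R_iv_i)^{-1}$ and $\beta=(1+n^{-1}\operatorname{tr}R\Sigma_0)^{-1}$. For a matrix $T$, let
$$e_i(T)=v_i^\top R_iTv_i-n^{-1}\operatorname{tr}(RT\Sigma_0),\qquad\mathcal E(T)=n^{-1}\sum_i\beta_ie_i(T).$$
From $v_i^\top R=\beta_iv_i^\top R_i$, $QR=I+zR$ and $n^{-1}\sum_i\beta_i=-z\hat m$, we get
$$\mathcal E(T)=n^{-1}\operatorname{tr}T+zn^{-1}\operatorname{tr}\{RT(I+\hat m\Sigma_0)\}.$$
With $T_\zeta=(I+\zeta\Sigma_0)^{-1}$, this yields
$$\mathcal E(T_{\hat m})=\hat m\{z-f(\hat m)\}.\tag{6}$$

**Step 2: the size of $\mathcal E$.** Put $\Lambda=\|\operatorname{Im}\hat m\|_2/(n\eta)+(n\eta)^{-2}$, and note that $\Lambda\ge1/n$. We claim that $\|\mathcal E(T)\|_2\le C\Lambda$ for deterministic $T$ of bounded norm.

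The identity $\|R\|_F^2=\operatorname{Im}\operatorname{tr}R/\eta$ and interlacing show that $n^{-2}\|R_i\|_F^2$ and $n^{-2}\|R_{12}\|_F^2$ have $L^2$ norm at most $C\Lambda$. By (R1), they are also $\prec n^{-1/3}$. For $U$ independent of $v_i$ and $h\ge2$, [2, Lemma B.26] gives
$${\rm E}_{v_i}\big|v_i^\top Uv_i-n^{-1}\operatorname{tr}U\Sigma_0\big|^h\le C_h(n^{-1}\|U\|_F)^h.\tag{7}$$
By (R1), $\beta=-zm+o(1)$ with high probability. By (7), the same holds for $\beta_i$ and for $(1+v_2^\top R_{12}v_2)^{-1}$, so all of these are bounded. Applying (7) to $R_i^*R_i$ and $R_{12}^*R_{12}$ shows that $n^{-1}|R_iv_i|^2$ and $n^{-1}|R_{12}v_2|^2$ have $L^2$ norm at most $C\Lambda$.

Let $\chi_i=v_i^\top R_iTv_i-n^{-1}\operatorname{tr}(R_iT\Sigma_0)$. Since $R_i-R=\beta_iR_iv_iv_i^\top R_i$,
$$|e_i(T)-\chi_i|\le Cn^{-1}|\beta_i||R_iv_i|^2\le C/(n\eta).$$
Thus $\|e_i(T)-\chi_i\|_2\le C\Lambda$, and by (7), $\|e_i(T)\|_4^2\le C\Lambda$. The identity $\beta_i=\beta-\beta\beta_ie_i(I)$ now gives
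$$\|\mathcal E(T)\|_2\le C\Big\|n^{-1}\sum_i\chi_i\Big\|_2+C\Lambda.$$

Define $\chi_1',\chi_2'$ like $\chi_1,\chi_2$, with $R_{12}$ as the resolvent. Then $\chi_1'$ does not depend on $v_2$, while $\chi_2$ and $\chi_2'$ are centered in $v_2$. The same holds with the indices exchanged. Therefore
$$|{\rm E}\chi_1\bar\chi_2|=\big|{\rm E}(\chi_1-\chi_1')\overline{(\chi_2-\chi_2')}\big|\le Cn^{-2}{\rm E}\|R_1-R_{12}\|_F^2\le C\Lambda^2.$$
The diagonal terms contribute $n^{-1}{\rm E}|\chi_1|^2\le C\Lambda/n\le C\Lambda^2$. This proves the claim.

By (C3), $T_\zeta$ is analytic and bounded on a fixed disc around $-1/\theta_n$. By (1) and (R1), $|\hat m+1/\theta_n|\le n^{-3/10}$ with high probability. Cauchy's formula in $\zeta$ then gives $\|\mathcal E(T_{\hat m})\|_2\le C\Lambda$ on that event.

**Step 3: stability.** On the same event,
$$f(\hat m)-f(m)=(\hat m-m)\{\gamma_n^3(\hat m+m+2/\theta_n)+O(n^{-3/5})\}.$$
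We have $\operatorname{Im}\hat m>0$, and $\operatorname{Im}m\ge n^{-1/3}|w|^{1/2}/C$ by (1). So the braces have modulus at least $\operatorname{Im}m/C$. Using (6) and $n\eta\operatorname{Im}m\ge L^{3/2}/C$,
$$\|\hat m-m\|_2\le\frac{C\Lambda}{\operatorname{Im}m}\le\frac C{n\eta}+\frac C{L^{3/2}}\Big(\|\hat m-m\|_2+\frac1{n\eta}\Big).$$
Taking $L$ large completes the proof. ∎

The next lemma passes to the limit. Such renormalized Stieltjes transforms of the Airy process are studied in [9, 12]. For a transform $Y$ with poles $a_\ell$, write $Y^{[k]}(w)=Y(w)-\sum_{\ell\le k}(a_\ell-w)^{-1}$.

**Lemma 3.** *The limit*
$$Y(w)=\lim_{y\to\infty}\Big\{\sqrt{iy}+\sum_\ell\Big(\frac1{a_\ell-w}-\frac1{a_\ell-iy}\Big)\Big\}\tag{8}$$
*exists in probability. There is a coupling under which, almost surely and for every $k$, $\hat a_k\to a_k$ and $Y_n^{[k]}\to Y^{[k]}$ locally uniformly off $\{a_\ell:\ell>k\}$. The same holds for the GOE points $a_\ell^N=N^{2/3}(\xi_\ell-2)$ and their transform $N^{1/3}+\sum_\ell(a_\ell^N-w)^{-1}$.*

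*Proof.* We use only the convergence of the points and the bound $\limsup_n\|Y_n(iy)-\sqrt{iy}\|_2\le C/y$. These hold by Lemmas 1 and 2, and for the GOE by (R3).

Since $\sum_{|\hat a_\ell|\ge y}\hat a_\ell^{-2}\le2\operatorname{Im}Y_n(iy)/y$, these tails are $O(y^{-1/2})$ in $L^2$ for large $n$. Hence the sequence $((\hat a_\ell-i)^{-1})_\ell$ converges in law in $\ell^2$. Every difference $Y_n(w)-Y_n(iy)$ is a continuous function of that sequence.

It follows that the expressions in (8) for $y$ and $y'$ differ by a constant whose $L^2$ norm is at most $C/y+C/y'$. So the limit exists. Letting $n\to\infty$ and then $y\to\infty$ shows that $Y_n(i)\to Y(i)$ in law, jointly with the sequence. Skorokhod's theorem gives the coupling. ∎

In particular, $Y$ is real on the real axis and the limit (2) exists. Put $\varphi_y(d)=y^2/\{d(d^2+y^2)\}=1/d-d/(d^2+y^2)$. For every $y>0$,
$$W_k=-\sum_{j\le k}Y^{[k]}(a_j)=\sum_{j\le k}\Big\{\sum_{\ell>k}\varphi_y(a_j-a_\ell)-\operatorname{Re}Y(a_j+iy)\Big\}.\tag{9}$$
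The second equality holds because the terms with $j,\ell\le k$ cancel in pairs. It also holds for $(\hat a,Y_n)$. All the terms $\varphi_y$ in (9) are positive.

We also use the continuity theorem for analytic self-maps of the upper half-plane, in the following form.

**(H)** Let $Z_i$ be transforms as above and let $x_i\to\infty$. Suppose $x_i^{-1/2}Z_i(x_iw)\to\sqrt w$ on a nonempty open subset of the upper half-plane. Then the convergence is locally uniform on the half-plane, and $Z_i$ has $(1+o(1))\frac2{3\pi}x_i^{3/2}$ poles in $[-x_i,x_i]$.

Let $\mathcal R_y=\{w:\operatorname{Im}w\ge y,\ \operatorname{Re}w\le\frac12\operatorname{Im}w,\ |w|\le(\operatorname{Im}w)^{5/2}\}$.

**Lemma 4.** *(a) Let $y_n,K_n\to\infty$. Uniformly for $w\in\mathcal R_{y_n}$ with $z\in\mathcal D$, and for $K_n\le k\le q+1$,*
$$Y_n^\circ(w)=\sqrt w+O(n^{-2/3}|w|^{3/2})+o_P(1),\qquad\hat a_k=-(1+o_P(1))(3\pi k/2)^{2/3}.$$
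*(b) Let $\delta_y=\sup_{\mathcal R_y}|Y(w)-\sqrt w|$. Then $\Pr(\delta_y>1)\le Ce^{-y^2/C}$. Almost surely, $\delta_y\to0$, $a_k\sim-(3\pi k/2)^{2/3}$, and $Y(x)\sim\sqrt x$ as $x\to+\infty$.*

*Proof.* Consider the discs of radius $\frac14\operatorname{Im}w$ centered at points $w\in\mathcal R_y$. Their union lies in $\{\operatorname{Re}w\le\operatorname{Im}w\}$ and has width $O(v^{5/2})$ at height $v$. Suppose $Z$ is analytic with $\|Z(w)\|_h\le\Lambda/\operatorname{Im}w$ there, where $h\ge2$. The mean value inequality gives
$${\rm E}\sup_{\mathcal R_y}|Z|^h\le C\Lambda^h\int_{3y/4}^\infty v^{1/2-h}dv\le Cy^{3/2}(2\Lambda/y)^h.\tag{10}$$

(a) For $|w|\le\frac12n^{1/20}$, apply this argument with $h=2$ and Lemma 2. For larger $|w|$ we have $\operatorname{Im}w\ge n^{1/50}/C$, so (5) and (R1) suffice. This proves the first estimate.

On events of probability tending to one, (H) therefore applies along every sequence $x_n$ with $y_n\ll x_n\ll n^{2/3}$. Since $y_n$ may grow arbitrarily slowly and $\hat a_1=O_P(1)$, inverting the count gives the second estimate.

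(b) By (R3), Lemma 3 and Fatou's lemma, (10) holds for $Z=Y-\sqrt w$ with $\Lambda=C\sqrt h$. Taking $h=y^2/C'$ for a large $C'$ gives the tail bound. Taking $h=2$ and using monotonicity in $y$ gives $\delta_y\to0$. Then (H) gives the asymptotics of $a_k$. Finally, for $x>2|a_1|$,
$$|Y(x)-Y(x+i\epsilon x)|\le\epsilon x\sum_\ell(x-a_\ell)^{-2}\le5\epsilon\operatorname{Im}Y(x+ix).$$
Apply (H) and let $\epsilon\to0$. ∎

Now put $V_n(k)=\{{\rm GIC}(r_0+k)-{\rm GIC}(r_0)\}/k$ and $\varepsilon_n(k)=n^{-1/3}+(k/n)^{2/3}$.

**Lemma 5 (Expansion of GIC).**

*(a) The variables $n^{1/3}\{V_n(k)-\Delta_n\}$ converge to $AW_k/k$ in finite-dimensional distributions.*

*(b) For any $K_n\to\infty$, uniformly in $K_n\le k\le q-r_0$,*
$$V_n(k)\ge\Delta_n-B(k/n)^{2/3}-o_P(1)\,\varepsilon_n(k).$$
*Also, $\liminf_k W_k/k\ge0$ almost surely.*

*(c) For any $k=k_n\to\infty$ with $k\le q-r_0$, there is a random $k'\le k$ with $k'/k\to1$ in probability and*
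$$V_n(k')\le\Delta_n-B(k/n)^{2/3}+o_P(1)\,\varepsilon_n(k).$$

*Proof.* Let $r=r_0+k$. Since $\operatorname{tr}S=\operatorname{tr}\Sigma+O_P(1)$, we have $\hat\sigma_r^2=\mu_n+O_P(k/n)$ uniformly in $k$. Expanding the logarithm of $\hat\sigma_r^2/\hat\sigma_{r_0}^2=1-(p-r)^{-1}\sum_{j\le k}(t_j/\hat\sigma_{r_0}^2-1)$ gives
$$\ln|\hat\Sigma_r|-\ln|\hat\Sigma_{r_0}|=-\sum_{j\le k}g(t_j/\mu_n)+O_P(k^2/n).\tag{11}$$
By Lemma 1, the spikes stay away from the $t_\ell$. So, up to $O_P(k^2/n)$, the penalty increases by
$$\alpha_n\sum_{j\le k}\Big(\frac{t_j}{\hat\sigma_r^2}-1\Big)\Big\{-c_n+\frac{t_j}{\gamma_nn^{1/3}}\sum_{\ell>k}\frac1{\hat a_j-\hat a_\ell}\Big\}.$$
With $d_{j\ell}=\hat a_j-\hat a_\ell$ and $w_j=\hat a_j+iy$, the inner sum equals
$$\sum_{\ell>k}\varphi_y(d_{j\ell})-\operatorname{Re}Y_n(w_j)-\gamma_nn^{1/3}\tilde m(b_n)-\sum_{\ell\le k}\frac{d_{j\ell}}{d_{j\ell}^2+y^2}.$$
The last summand is antisymmetric in $(j,\ell)$, and its weight is a Lipschitz function of $t_j$. After symmetrization it contributes $O_P(k^2/n)$. Thus, uniformly in $k$ and $y>0$,
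$$V_n(k)=\frac1k\sum_{j\le k}\Big[F_n(t_j)+\frac{A_{jk}}{n^{1/3}}\Big\{\sum_{\ell>k}\varphi_y(d_{j\ell})-\operatorname{Re}Y_n^\circ(w_j)\Big\}\Big]+O_P(k/n).\tag{12}$$
Here $A_{jk}=\alpha_nt_j(t_j/\hat\sigma_r^2-1)/\gamma_n=A+o_P(1)$ uniformly, and
$$F_n(t)=-g(t/\mu_n)-\alpha_n(t/\mu_n-1)\big[c_n+t\{\tilde m(b_n)+d_n(t-b_n)\}\big].$$
By (1), $F_n(b_n)=\Delta_n$, and $F_n'(b_n)$ tends to the square bracket in (4).

(a) Take $y=1$ in (12). Use $F_n(t_j)=\Delta_n+O_P(n^{-2/3})$, Lemma 3 and (9).

(b) Apply Lemma 4(a) with $\sqrt{K_n}$ in place of $K_n$. This gives
$$k^{-1}\sum_{j\le k}F_n(t_j)=\Delta_n-\{B+o_P(1)\}(k/n)^{2/3}.$$
Take $y=k^{3/10}$. With probability tending to one, $\hat a_1\le y/2$ and $|w_j|\le Ck^{2/3}\le y^{5/2}$, so all the $w_j$ lie in $\mathcal R_y$. On that set, $0\le\operatorname{Re}\sqrt w\le Cy|w|^{-1/2}$. Splitting the sum at $j=\sqrt k$ gives
$$k^{-1}\sum_{j\le k}\operatorname{Re}\sqrt{w_j}\le Ck^{-1/2}\sqrt y+Cyk^{-1/3}\le Ck^{-1/30}.$$
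By Lemma 4(a), the terms $Y_n^\circ$ contribute $o_P(n^{-1/3})+O_P(k/n)$ to (12). Dropping the positive terms $\varphi_y$ proves the bound. The same argument, with (9) and Lemma 4(b), gives $\liminf W_k/k\ge0$.

(c) Keep $y=k^{3/10}$ and put $U_{k'}=\sum_{j\le k'<\ell}\varphi_y(d_{j\ell})$. By the estimates in (b), it suffices to find $k'$ with $U_{k'}=o_P(k)$. Summing over the $k'\le k$ with $\hat a_{k'}>\hat a_{k'+1}$,
$$\sum_{k'}(\hat a_{k'}-\hat a_{k'+1})U_{k'}\le\sum_{j\le k}\sum_\ell\frac{y^2}{d_{j\ell}^2+y^2}=\sum_{j\le k}y\operatorname{Im}Y_n(w_j)\le Cyk^{4/3}$$
with probability tending to one. For fixed $\epsilon>0$, the gaps with $(1-\epsilon)k\le k'\le k$ sum to at least $\epsilon k^{2/3}/C$. So one such $k'$ has $U_{k'}\le Ck^{29/30}/\epsilon$. Let $\epsilon\to0$ slowly. ∎

**Lemma 6.** *If the first condition in (3) holds, then $\Pr(\hat r_{\rm GIC}<r_0)\to0$. That condition holds whenever $\Delta_n\to0$.*

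*Proof.* For $r<r_0$, drop the positive penalty terms with $j\le r<\ell\le r_0$. By Lemma 1 and the Marchenko–Pastur theorem,
$${\rm GIC}(r)-{\rm GIC}(r_0)\ge\sum_{r<j\le r_0}(g-\alpha\kappa)(\psi_j/\mu_H)-o_P(1).$$
The function $\kappa$ is decreasing [10, Theorem 6], so $g-\alpha\kappa$ is strictly increasing on $[u,\infty)$. Both claims follow, since $\psi_j\ge\psi_{r_0}>b$. ∎

### A.2. Proof of Theorem 3

**Step 1: conditional densities.** Fix $K\ge1$. By (8), $Y^{[K]}$ depends only on $(a_\ell)_{\ell>K}$. We claim that, given these points, $(a_1,\dots,a_K)$ has density proportional to
$$\prod_{j<\ell\le K}(x_j-x_\ell)\prod_{j\le K}\exp\Big\{-\int_{a_{K+1}+1}^{x_j}Y^{[K]}(t)\,dt\Big\},\qquad x_1>\dots>x_K>a_{K+1}.\tag{13}$$
For the GOE this formula is exact, with integrand $N^{1/3}+\sum_{\ell>K}(a_\ell^N-t)^{-1}+\frac12N^{-1/3}t$. Under the coupling of Lemma 3, these increasing functions converge locally uniformly to $Y^{[K]}$, which tends to $+\infty$ by Lemma 4(b). The weights are therefore dominated by a decaying exponential. The conditional laws converge in total variation, which proves (13). A related quasi-Gibbs property is used in [18].

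**Step 2: existence and uniqueness of $K_s$.** For $s>0$, Lemma 5(b) gives $W_k+sk\to\infty$, so a minimizer exists. Let $k'<k$ and take $K=k$. Then $W_k-W_{k'}$ is real analytic in $(a_1,\dots,a_k)$ and tends to $+\infty$ as $a_k\downarrow a_{k+1}$. Its level sets are Lebesgue null, so by (13) it has no atoms. This gives uniqueness and $\Pr(K_s=0)=G(s)$.

The function $G$ is the distribution function of $\sup_{k\ge1}(-W_k/k)$. When this supremum is positive it is attained, so $G$ is continuous on $(0,\infty)$.

**Step 3: $G(s)>0$ for $s>0$.** Choose $K\ge1$ such that, with positive probability, $W_k+sk>0$ for all $k>K$. Now lower $a_1,\dots,a_K$ towards $a_{K+1}$. By (9), this increases every $W_k$ with $k>K$. For $k\le K$,
$$W_k\ge-\sum_{j\le k}Y^{[K]}(a_j)\to+\infty.$$
So, for a set of $(a_\ell)_{\ell>K}$ of positive probability, all the inequalities hold on a nonempty open set of $(a_1,\dots,a_K)$. By (13), $G(s)>0$.

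**Step 4: $G(0)=0$.** Let $\langle t\rangle=\max(1,-t)$ and $\phi(t)=(\langle t\rangle^{-1/2}-L^{-1/2})_+$, a nondecreasing function. Put $\phi_{j\ell}=\{\phi(a_j)-\phi(a_\ell)\}/(a_j-a_\ell)$ and $\phi_{jj}=\phi'(a_j)$.

In the integral of the GOE density, substitute $a_j^N\mapsto a_j^N+\epsilon\phi(a_j^N)$, as in the usual derivation of loop equations. Use $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and let $N\to\infty$ with Lemma 3 and Fatou's lemma. The GOE version of $W_j-W_{j-1}$ is $\sum_{\ell\ne j}(a_j^N-a_\ell^N)^{-1}-N^{1/3}$, so we obtain
$${\rm E}\exp\Big\{\epsilon\sum_j\phi(a_j)(W_j-W_{j-1})+\epsilon\sum_j\phi_{jj}-\frac{\epsilon^2}2\sum_{j\le\ell}\phi_{j\ell}^2\Big\}\le1.\tag{14}$$

For $j\le\ell$ we have $0\le\phi_{j\ell}\le C\langle a_j\rangle^{-1/2}\langle a_\ell\rangle^{-1}$, and $\phi_{j\ell}=0$ if $a_j<-L$. By Lemma 4(b), almost surely as $L\to\infty$,
$$\sum_j\phi_{jj}\sim\frac{\ln L}{2\pi},\qquad\sum_{j\le\ell}\phi_{j\ell}^2\le(C+o(1))\ln L,$$
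where $C$ is deterministic. On the event that all $W_k\ge0$, summation by parts shows that the first sum in (14) is nonnegative. For a small fixed $\epsilon$, the exponent then tends to $+\infty$. By Fatou's lemma, that event is null. Hence $G=0$ on $(-\infty,0]$, and $G$ is continuous everywhere.

**Step 5: the lower bound on the tail.** We have $W_1=-Y^{[1]}(a_1)$ and $Y^{[1]}(t)\sim\sqrt t$. By (13) with $K=1$, almost surely,
$$\ln\Pr(W_1<-s\mid a_2,a_3,\dots)\sim-\tfrac23s^3.$$
Therefore
$$1-G(s)\ge\Pr(W_1<-s)\ge\exp\{-(\tfrac23+o(1))s^3\}.\tag{15}$$
In particular, $\Pr(W_1<-s)>0$ for every $s$.

**Step 6: the upper bound on the tail.** Fix $\epsilon\in(0,1)$, and let $\Omega_s=\{a_1\le(1-\epsilon)s^2,\ \delta_{\epsilon s^2}\le1\}$. By the tail of $a_1$ and Lemma 4(b),
$$\Pr(\Omega_s^c)\le\exp\{-(\tfrac23(1-\epsilon)^{3/2}+o(1))s^3\}.$$
It remains to show that, for large $s$, $W_k>-sk$ for all $k$ on $\Omega_s$. By (9), $W_k\ge-\sum_{j\le k}\operatorname{Re}Y(w_j)$, where $w_j=a_j+iy$ and $y>0$ is arbitrary.

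*Suppose $a_k\ge-s^4$.* Take $y=\epsilon s^2$. If $a_j\le0$, then $w_j\in\mathcal R_y$. If $a_j>0$, use (H) at scale $s^2$. In both cases, uniformly on $\Omega_s$,
$$\operatorname{Re}Y(w_j)\le\operatorname{Re}\sqrt{w_j}+o(s)\le s|1-\epsilon+i\epsilon|^{1/2}+o(s)<s.$$

*Suppose $x=-a_k>s^4$.* Take $y=2\sqrt x$, so that all the $w_j$ lie in $\mathcal R_{\epsilon s^2}$. By (H), $\#\{j:a_j\ge-t\}\sim\frac2{3\pi}t^{3/2}$, uniformly on $\Omega_s$ and in $t\ge s^3$. Hence $k\ge x^{3/2}/C$ and
$$\sum_{j\le k}|w_j|^{-1/2}\le Cs^{9/2}y^{-1/2}+Cx\le Cx.$$
It follows that $W_k\ge-k-Cyx\ge-Ck>-sk$.

Letting $\epsilon\to0$ completes the proof. ∎

### A.3. Proofs of Theorems 1 and 2 and Proposition 1

In both theorems, Lemma 6 excludes underestimation. So, with probability tending to one, $\hat r_{\rm GIC}-r_0$ minimizes $kV_n(k)$, which is read as $0$ at $k=0$.

*Proof of Theorem 1.* (1) Let $K_n\to\infty$. By Lemma 5(b), $n^{1/3}V_n(k)\ge A(s-s_*)-o_P(1)$ uniformly for $K_n\le k\le q-r_0$. Thus $\Pr(\hat r_{\rm GIC}-r_0\ge K_n)\to0$. As $K_n$ is arbitrary, $\hat r_{\rm GIC}-r_0$ is tight. By Lemma 5(a), $n^{1/3}kV_n(k)\to A(W_k+sk)$ in finite-dimensional distributions. The limit has no ties, by Step 2 above, so the minimizers converge.

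(2) Put $\Phi(x)=Asx-B\tau^{2/3}x^{5/3}$. When $s<s_*$, its unique minimizer on $[0,1]$ is $\rho>0$. Let $Z_n(k)=n^{1/3}kV_n(k)/q$. Use Lemma 5(a) for $k\le K_n$, with $K_n\to\infty$ slowly enough, and Lemma 5(b) for larger $k$. Together they give $Z_n(k)\ge\Phi(k/q)-o_P(1)$ uniformly. Lemma 5(c) with $k=\lfloor\rho(q-r_0)\rfloor$ gives $\min_kZ_n(k)\le\Phi(\rho)+o_P(1)$. Hence $\hat r_{\rm GIC}/q\to\rho$.

(3) By Lemma 5(a), $\limsup\Pr(\hat r_{\rm GIC}=r_0)\le\Pr(W_1,\dots,W_K\ge0)$ for every $K$. This bound decreases to $G(0)=0$. ∎

*Proof of Theorem 2.* (1) By Lemma 5(a), there is $K_n\to\infty$ such that $V_n(k)>0$ for all $k\le K_n$, with probability tending to one. For larger $k$ and fixed $\epsilon>0$, Lemma 5(b) gives
$$V_n(k)\ge\Delta_n-\max(B+\epsilon,0)(q/n)^{2/3}-\epsilon n^{-1/3}.$$
If $B<0$, choose $\epsilon<-B$. Otherwise choose $\epsilon$ with $B+2\epsilon<B_*$. In both cases the right side is at least $\Delta_n/C-\epsilon n^{-1/3}$, which is eventually positive.

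(2) Suppose $n^{1/3}\Delta_n\le As$ along a subsequence, for some finite $s$. Along it, Lemma 5(a) and (15) give
$$\liminf\Pr(V_n(1)<0)\ge\Pr(W_1<-s)>0.$$
So consistency forces $n^{1/3}\Delta_n\to\infty$.

Next suppose $(n/q)^{2/3}\Delta_n\le B-\epsilon$ along a subsequence. Then $q/\sqrt n\to\infty$ along it. Lemma 5(c) with $k=q-r_0$ gives $\Pr(V_n(k')<0)\to1$, which contradicts consistency.

(3) Repeat the proof of Theorem 1(2) with $Z_n(k)=(n/q)^{2/3}kV_n(k)/q$ and $\Phi(x)=B_*x-Bx^{5/3}$. This function is concave, with $\Phi(0)=0>\Phi(1)$, so its unique minimizer on $[0,1]$ is $1$. ∎

*Proof of Proposition 1.* For $j\le r_0$ we have $g(\psi_j/\mu_H)>g(u)=\alpha c$. This excludes underestimation, as in Lemma 6. By (11), the increase of AIC from $r_0$ to $r_0+k$ is
$$k\Delta_n^{\rm AIC}-\sum_{j\le k}\{g(t_j/\mu_n)-g(u_n)\}+O_P(k^2/n).$$
For $k\ge K_n\to\infty$, Lemma 4(a) bounds this below by $k^{5/3}n^{-2/3}/C$ with probability tending to one. So $\hat r_{\rm AIC}$ is tight. For fixed $k$, Lemma 1 shows that $n^{2/3}$ times the increase converges to
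$$\frac{\gamma(u-1)}b\sum_{j\le k}(s-a_j).$$
Almost surely, this is uniquely minimized at $k=\#\{j:a_j>s\}$. ∎
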